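# Delayed Learning under False Positives: Exact Activation Laws for Factorized Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field analyses of reinforcement learning with verifiable rewards (RLVR) predict that random verifier errors merely slow training, provided the verifier is better than chance. We show that the sampled algorithm can obey a very different law. We study group policy gradient, including GRPO, with a constant step size and no regularization, clipping, or momentum. The policy has one logit for each of $H$ binary tokens, and the verifier independently accepts wrong responses with a fixed positive probability.

For an arbitrary nonempty set of correct responses, suppose that some response is at least two tokens from all of them. The time $T_\star$ to reach a target accuracy close enough to one then satisfies $\mathbb P(T_\star>t)\asymp(\log t)^{-\gamma}$. The exponent is an explicit eigenvalue, independent of the step size, group size, and error rates. For one correct response and bounded initial logits, $\binom H2 2^{-H}\log\log T_\star$ converges to a unit exponential as $H\to\infty$. Training thus takes triply exponential time, while its exact mean recursion takes at most singly exponential time.

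For groups of two, both laws also hold on a parity task with an exact verifier. A doubly exponential lower bound extends to linear-softmax autoregressive policies with polynomially many contexts and tokens, bounded and separated features, and a uniformly random correct response.

## 1 Introduction

How long does a policy need to learn a rare solution when its verifier occasionally rewards a wrong one? The expected update suggests a reassuring answer. Independent errors multiply the gradient of true accuracy by a positive factor, so the mean flow follows the same path at another speed (Rad et al., 2026).

Anonymous (2026) show that mean updates do not determine training cost. Their signed-update model can reach its target almost surely and still have infinite expected cost. They also observe that false positives keep groups mixed after the signal toward correctness has vanished. However, their heavy tails come from a postulated sequence of signs, and their noise calculation concerns one step. This leaves open the activation law of the actual algorithm under an imperfect verifier.

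Consider a run that has not yet sampled a correct response. False positives make every logit a martingale. A logit moves only when its less likely token is sampled, so it spends most of its time near the largest magnitude it has reached. After $t$ groups, all logits are typically close to $\pm\log t$, and the policy repeats one response. Reversing one token with constant probability requires $\log t$ to grow by a constant factor. The search for a solution therefore advances on the clock $\log\log t$.

We make this description rigorous and obtain the following results.

- **An exact tail for arbitrary correct sets.** For factorized binary policies and targets close to one, the activation time has tail $(\log t)^{-\gamma}$, up to constants, whenever some response is at least two tokens from the correct set. No constant step size then gives it a finite moment of positive order.
- **A triply exponential activation law.** For one correct response and bounded initial logits, we find the limiting distribution of $\log\log T_\star$, including its constant.
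- **Exact verification and shared features.** For groups of two, both laws hold when an exact verifier checks the outputs of sampled parity rules. A weaker bound covers autoregressive policies with shared linear features and polynomially many contexts.

## 2 Related Work

**Noisy verification.** Rad et al. (2026) derive a mean-field flow whose direction depends on the difference between the true-positive and false-positive rates. Plesner et al. (2026) find that moderate noise is often tolerated in practice. Le (2026) reports experiments in which false positives destroy rare correct modes. Our results quantify the latter regime in a model where recovery is nevertheless certain.

**Stochastic policy gradient.** Constant-step policy gradient converges almost surely in tabular bandits (Mei et al., 2024) and finite-horizon tabular problems (Robertson et al., 2025). Baudry et al. (2025) and Lattimore (2026) show that bandit regret deteriorates when the step size is too large. Our tail exponent is the same at every step size. Li et al. (2021) prove a doubly exponential dependence on the horizon for exact gradients in a specially constructed environment. Here the mean dynamics are benign, and sampling causes the additional delay. He et al. (2026) obtain permanent failure through interference between prompts, whereas our mechanism needs only one prompt.

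**Probability foundations.** Loss of diversity under uninformative selection is known as genetic drift in estimation-of-distribution algorithms (Doerr & Zheng, 2020). There the token probabilities are martingales, while here the logits are. The martingale with values $\pm s$ at time $s$ that underlies our limit was used by Eldan & Gross (2022) to study Boolean functions. We also use Rubin's exponential embedding (Davis, 1990) and a hitting-time estimate of Aldous & Brown (1992). The new step is the reduction of sampled training, including its interaction with the verifier, to a killed walk on the hypercube.

## 3 Problem Formulation

**The policy and verifier.** A response is $y\in\{-1,+1\}^H$, sampled from
$$\pi_\theta(y)=\prod_{i=1}^H\sigma(y_i\theta_i),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
Let $\mathcal C$ be a nonempty set of correct responses and $p(\theta)=\pi_\theta(\mathcal C)$. The verifier independently accepts each correct response with probability $b$ and each wrong response with probability $a$. Unless stated otherwise, $0<a<b\le1$.

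**The update.** Each step samples $K\ge2$ independent responses, of which $N$ are accepted. If $N\in\{0,K\}$, nothing changes. Otherwise,
$$\Delta\theta=\eta\,w_N(\bar s_+-\bar s_-),\tag{1}$$
where $\bar s_\pm$ average $\nabla\log\pi_\theta$ over the accepted and rejected responses. The step size $\eta$ and weights $w_1,\dots,w_{K-1}$ are arbitrary positive constants. The choice $w_n=\sqrt{n(K-n)}/K$ gives on-policy GRPO (Shao et al., 2024). Group centering and leave-one-out baselines also have this form.

Put $q=a+(b-a)p$. Given $N$, the two score averages have means $\nabla q/q$ and $-\nabla q/(1-q)$. Hence
$$\mathbb E[\Delta\theta\mid\theta]=\kappa(p)\nabla p,\qquad
\kappa(p)=\eta(b-a)\sum_{n=1}^{K-1}w_n\binom Kn q^{n-1}(1-q)^{K-n-1}.\tag{2}$$
The factor $\kappa$ is bounded between positive constants, also when $a=0$.

**Activation.** For a fixed $p_\star\in(0,1)$, let $T_\star=\inf\{n:p(\theta(n))\ge p_\star\}$. Time counts attempted groups. Before $T_\star$, mixed rewards have probability bounded away from zero, so the delays below are not caused by a shortage of mixed groups.

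**The silent set.** Let $\mathcal S$ consist of the responses at Hamming distance at least two from $\mathcal C$. A policy concentrated on such a response cannot find a correct one by changing a single token. When $\mathcal S\ne\varnothing$, let $\Lambda(\mathcal S)$ be the largest adjacency eigenvalue of the subgraph it induces in the hypercube, and define
$$\gamma=\frac{H-\Lambda(\mathcal S)}2.\tag{3}$$
This is positive because $\mathcal S$ is a proper subset of a connected $H$-regular graph.

## 4 Main Results

We first give the cost when either false positives or sampling fluctuations are removed. We then determine the tail and the typical size of $T_\star$ when both are present.

### 4.1 Two baselines

**Proposition 1 (Reliable verification and mean updates).** *Let $H\ge2$, $|\mathcal C|=1$, $\|\theta(0)\|_\infty\le M$, and $\varepsilon=p(\theta(0))$. The deterministic recursion with increments (2) reaches $p_\star$ within $CH^2(\log H)/\varepsilon$ steps. If $a=0$, the sampled process satisfies the same bound on $\mathbb ET_\star$. The constant is independent of $H$.*

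Since $\varepsilon\ge\sigma(-M)^H$, both costs are at most exponential in $H$.

### 4.2 The geometry of the correct set determines the tail

**Theorem 2 (Exact logarithmic tail).** *Fix $H$, $\theta(0)$, and a nonempty $\mathcal C$ with $\mathcal S\ne\varnothing$. Assume either that $p_\star>1-\min_y\pi_{\theta(0)}(y)$, or that $|\mathcal C|=1$ and $p_\star>p(\theta(0))$. There are constants $0<c_1\le c_2<\infty$ such that, for all large $t$,*
$$c_1(\log t)^{-\gamma}\le\mathbb P(T_\star>t)\le c_2(\log t)^{-\gamma}.\tag{4}$$
*The upper bound holds for every $p_\star<1$.*

Thus $T_\star$ is almost surely finite, but $\mathbb ET_\star^r=\infty$ for every $r>0$. Even $\log T_\star$ has a finite $r$th moment only for $r<\gamma$. The step size, group size, normalization, and error rates affect the constants in (4), but none changes the exponent.

The proof observes training when all logit magnitudes first reach $k^3$, which takes about $e^{k^3}$ groups. Before the next such observation, each greedy token reverses with probability $3/(2k)+O(k^{-2})$. The greedy response therefore follows a walk that flips each token at rate $1/2$ on the clock $\log\log t\approx3\log k$. Once it leaves $\mathcal S$, one-token deviations reveal a correct response and training succeeds with high probability. The number $\gamma$ is the decay rate of the walk's survival in $\mathcal S$.

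### 4.3 A triply exponential activation law

A heavy tail might concern only exceptional runs. For long responses, the delay is typical.

**Theorem 3 (Activation under false positives).** *Fix $K,w,\eta,a,b,p_\star$, and $M$. For each $H$, take one correct response and any initialization with $\|\theta(0)\|_\infty\le M$. As $H\to\infty$,*
$$\binom H2\,2^{-H}\,\log\log T_\star\ \Longrightarrow\ \mathrm{Exp}(1).\tag{5}$$

The limit forgets the initial policy. If each token starts with accuracy $0.99$, Proposition 1 gives a cost of order at most $H^2(\log H)\,0.99^{-H}$ without false positives. With any fixed false-positive rate, the cost is instead $\exp\exp(2^{H-O(\log H)})$ with probability tending to one.

### 4.4 Correct answers from wrong rules

The verifier itself need not make mistakes. Identify responses with rules $y\in\mathbb F_2^H$, and fix a true rule $y^\star$ and an integer $d\ge1$. Each group receives a fresh uniform prompt $A\in\mathbb F_2^{d\times H}$. A rule sampled from $\pi_\theta$ answers $Ay$, and the verifier checks exactly whether $Ay=Ay^\star$.

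**Corollary 4 (Parity with an exact verifier).** *For $K=2$, Theorems 2 and 3 hold for this task, with $\mathcal C=\{y^\star\}$.*

*Proof.* A wrong rule passes with probability $2^{-d}$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so two distinct wrong rules pass independently. Two equal rules give zero update under either reward model. The parameter process therefore has exactly the law of (1) with $a=2^{-d}$ and $b=1$. ∎

### 4.5 Shared features do not remove the delay

Now consider an autoregressive policy of length $H$ over $V\ge2$ tokens. Each prefix is assigned one of $m$ contexts $z$. Token $u$ has logit $\langle\theta,\phi(z,u)\rangle$ plus a fixed offset. Features may overlap arbitrarily between contexts. We assume only that
$$1\le\|\phi(z,u)-\phi(z,u')\|\le G\qquad(u\ne u').$$

**Theorem 5 (A lower bound with shared features).** *Train this policy by (1) from any fixed initialization. Draw the unique correct response from a distribution whose atoms are at most $\bar\varepsilon$. For every integer $t\ge1$,*
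$$\mathbb P(T_\star<t)\le C\bar\varepsilon\,m^2V^4G^4\big(\log(tHV)+HG^2\big)^2,\tag{6}$$
*where $C$ depends only on $K,w,\eta,a,p_\star$.*

If $m,V,G$ are polynomial in $H$ and $\bar\varepsilon$ is exponentially small, then $T_\star\ge\exp(\bar\varepsilon^{-1/2+o(1)})$ with probability tending to one. We do not claim that this bound is sharp.

## 5 Exact Examples

For one correct response, $\mathcal S$ is the ball of radius $H-2$ around its complement. Restricting the adjacency matrix to radial functions gives the following values.

| $H$ | $\Lambda(\mathcal S)$ | $\gamma$ |
|---|---|---|
| 2 | $0$ | $1$ |
| 3 | $\sqrt3$ | $(3-\sqrt3)/2\approx0.634$ |
| 4 | $\sqrt{10}$ | $(4-\sqrt{10})/2\approx0.419$ |

Two tokens already suffice for $\mathbb E\log T_\star=\infty$ at every step size.

## 6 Conclusion

False positives preserve the direction of the expected update while changing the clock on which a policy searches. For factorized binary policies, this yields an exact logarithmic tail and a triply exponential activation law. The results are asymptotic and concern fixed step sizes and independent errors, apart from the reduction in Corollary 4. They do not cover adaptive optimizers, trained representations, or penalties that keep logits bounded.

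# Appendix

## A Notation and Scope

Constants $C,c>0$ depend only on $K,w,\eta,a,b,p_\star$, and $M$ where it appears. Constants $C_H,c_H$ may also depend on $H,\mathcal C,\theta(0)$.

The greedy response is $x(\theta)=\operatorname{sign}\theta$, with $\operatorname{sign}0=1$. We write $x^i$ for $x$ with token $i$ reversed. In coordinates, (1) reads
$$\Delta\theta_i=\tfrac12\eta w_N(\bar y_{+,i}-\bar y_{-,i}),\qquad |\Delta\theta_i|\le B:=\eta\max_nw_n.$$
Put $r_i=\sigma(\theta_i)\sigma(-\theta_i)$, so that $e^{-|\theta_i|}/4\le r_i\le e^{-|\theta_i|}$.

A *minority token* is a sampled token that differs from the greedy token. Coordinate $i$ moves only if position $i$ carries one. A group is *exploratory* if it contains a minority token. If $g=\min_i|\theta_i|$, this has probability between $e^{-g}/2$ and $KHe^{-g}$.

The *neutral process* is (1) with $\mathcal C=\varnothing$. Using common randomness, the true and neutral processes agree until a correct response is sampled.

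Define $h_k=k^3$, $U_k=k^3+k$, and
$$\mathcal G_k=\{\theta:h_k\le|\theta_i|\le U_k\ \text{for all }i\},$$
$$\tau_k=\inf\{n:\min_i|\theta_i(n)|\ge h_k\},\qquad \zeta_k=\inf\{n:\|\theta(n)\|_\infty>U_k-B\}.$$
We always take $k\ge2H+k_0$ for a large constant $k_0$. A probability is *negligible* if it is at most $Ce^{-ck}$. This absorbs polynomial factors in $H$ and $k$.

**Logical dependencies.** Appendix B collects elementary estimates. Appendix C treats responses outside $\mathcal S$, and Appendix D proves the random-walk reduction inside $\mathcal S$. Appendices E, F, and G prove the three theorems.

## B Elementary Estimates

*Proof of Proposition 1.* Relabel tokens so that the correct response is all $+1$. Then $\partial_ip=p\,\sigma(-\theta_i)$. In both processes every coordinate is nondecreasing, because when $a=0$ all accepted responses are correct. Thus $p\ge\varepsilon$.

Before activation, some $i$ satisfies $\sigma(-\theta_i)\ge(1-p_\star)/H$, and hence $\theta_i\le g:=\log(H/(1-p_\star))$. By (2), the potential $\sum_i\min(\theta_i,g+B)$ gains at least $c\varepsilon/H$ per step in expectation. Its total increase is at most $H(g+B+M)$. ∎

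**Lemma 6 (Growth and neutral martingales).**

1. *For either process, if $|\theta_i(0)|\le g$, then $\mathbb P(\max_{n\le t}|\theta_i(n)|>g+B)\le Kte^{-g}$.*
2. *In the neutral process, conditional on all rewards, the coordinates are independent martingales. Unconditionally, $\theta_i(n)^2-v\sum_{j<n}r_i(j)$ is a martingale for a constant $v>0$.*
3. *If the neutral process starts with $\|\theta(0)\|_\infty\le h_k$, then $\tau_k\le e^{h_k+k/2}<\zeta_k$ outside a negligible event.*

*Proof.* Exceeding $g+B$ requires a minority token at a coordinate of magnitude above $g$. A union bound gives part 1.

Neutral rewards are independent of the tokens. Given a reward count $0<N<K$, the coordinate increments are independent and centered, with variances $\eta^2w_N^2(1/N+1/(K-N))r_i$. Averaging over $N$ gives part 2.

For $\rho=\tau_k\wedge\zeta_k$, optional stopping yields
$$\mathbb E\sum_{n<\rho}r_i(n)\le U_k^2/v.\tag{7}$$
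Before $\rho$ we have $\sum_ir_i\ge e^{-h_k}/4$, so $\mathbb E\rho\le CHk^6e^{h_k}$. Markov's inequality and part 1 with $g=U_k-2B$ prove part 3. ∎

By part 2, products of affine functions of distinct coordinates are neutral martingales. Part 1 also gives, for either process,
$$\mathbb P(\tau_k\le e^{h_k-k})\le Ce^{-k}\quad\text{if }\|\theta(0)\|_\infty\le h_k-2B.\tag{8}$$

**Lemma 7 (Independent walkers).** *Fix $x\notin\mathcal C$ and $\ell>0$, and put $Y_i=x_i\theta_i$. Until some $Y_i<\ell$, the true process observed at exploratory groups can be coupled to the jump chain of $H$ independent continuous-time walkers. Walker $i$ jumps at rate $e^{-Y_i}$, with independent, identically distributed increments bounded by $B$. These have negative mean if $x^i\in\mathcal C$. Otherwise they have mean zero and positive variance. The two increment laws depend only on $K,w,\eta,a,b$. Over $n$ jumps, the coupling fails with probability at most $nKHe^{-\ell}$.*

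*Proof.* Given one minority token, the probability of another is at most $KHe^{-\ell}$. Given exactly one, its position is $i$ with probability proportional to $e^{-Y_i}$. The group then contains $x^i$ and $K-1$ copies of $x$, and only $Y_i$ can change.

For mixed rewards, the increment is $-\eta w_N/N$ if $x^i$ is accepted and $\eta w_N/(K-N)$ if it is rejected. For homogeneous rewards it is zero. If $x^i$ is wrong, it is accepted with conditional probability $N/K$, so the increment is centered and nondegenerate. The mean is strictly decreasing in the acceptance probability of $x^i$, and is therefore negative when that probability is $b$. ∎

## C Recovery Near a Correct Response

**Lemma 8 (Capture).** *Let $x\notin\mathcal S$, $U=U_k$, and $\|\theta(0)\|_\infty\le U$. Put $D=\sum_i(U-x_i\theta_i(0))$. With probability at least $1-C(D+Hk)/U$, we have $T_\star\le e^{U+3k}$ and*
$$x(\theta(n))\notin\mathcal S,\qquad\|\theta(n)\|_\infty\le U+4k\qquad\text{for all }n\le T_\star.$$

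*Proof.* We may assume $D\le U/4$, so that $Y_i(0)=x_i\theta_i(0)\ge3U/4$. If $x\in\mathcal C$, then $T_\star=0$. Otherwise $I=\{j:x^j\in\mathcal C\}$ is nonempty. Use the walkers of Lemma 7 with $\ell=k$.

*Walkers in $I$.* Outside a negligible event, each falls below $k$ within $CU$ jumps and meanwhile never rises more than $k$ above an earlier value. Both statements follow from exponential bounds for bounded increments with negative mean.

Let $t_j$ be the continuous time at which walker $j$ falls below $k$. Condition on its increments and apply Markov's inequality. Outside a negligible event, $t_j\le e^{U+2k}$, and at most $e^{U/2+2k}$ time separates its first visit below $U/2$ from $t_j$.

The first holding time is independent of the rest of the path and has mean at least $e^{3U/4}$. Thus $t_j$ has density at most $e^{-3U/4}$. By independence, for $j\ne l$,
$$\mathbb P(|t_j-t_l|\le e^{U/2+2k})\le2e^{2k-U/4}.$$
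Outside a negligible event, when the first walker in $I$ falls below $k$, all others in $I$ have therefore stayed at least $U/2$.

*Walkers outside $I$.* By time $e^{U+2k}$, such a walker jumps from above $U+3k$ with probability at most $e^{-k}$. Stop it on leaving $[U/2,U+3k+B]$. Optional stopping bounds the probability of a lower exit by $2(U-Y_i(0)+3k+2B)/U$, and the expected number of jumps by $CU^2$.

Consequently, outside an event of probability $C(D+Hk)/U$, the walkers make at most $e^{k/2}$ jumps before reaching a state with
$$Y_j\in[k-B,k)\ \text{for some }j\in I,\qquad Y_i\ge U/2\ \text{for }i\ne j.\tag{9}$$
They remain in $(0,U+4k]$ meanwhile. The coupling error is negligible. Since $\min_iY_i\le U+k$, each exploratory group has expected wait at most $2e^{U+k}$. The true process thus reaches (9) within $e^{U+2k}$ attempts, up to a further negligible error.

*The last coordinate.* From (9), run until activation, until $Y_j>2k$, or until another coordinate moves. The other tokens agree with $x$ with probability at least $1-He^{-U/2}$. Since $x\notin\mathcal C$ and $x^j\in\mathcal C$, we get $x_j\partial_jp\le-r_j/2$. Hence
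$$\mathbb E[\Delta Y_j\mid\theta]\le-cr_j,\qquad\mathbb E[(\Delta Y_j)^2\mid\theta]\le4KB^2r_j.$$
For a small constant $\lambda>0$, the stopped process $e^{\lambda Y_j}$ is a supermartingale. An exit above $2k$ is therefore negligible.

Before activation, $Y_j\ge-C$, so $r_j\ge e^{-2k}/4$. The drift bound gives an expected duration of at most $Cke^{2k}$. Another coordinate moves during this time with probability at most $CHke^{2k-U/2}$. Outside a negligible event, activation thus occurs within $e^{3k}$ further attempts. The greedy response remains in $\{x,x^j\}$ throughout. ∎

## D Reduction to a Walk on the Hypercube

Define
$$Lf(x)=\tfrac12\sum_i\big(f(x^i)-f(x)\big),\qquad P_k=\mathrm{Id}+\tfrac3kL.$$
Start the true process in $\mathcal G_k$, with greedy response $x\in\mathcal S$. Its *stage outcome* is:

- $x'\in\mathcal S$, if $\tau_{k+1}<T_\star$, $\tau_{k+1}\le e^{h_{k+2}}$, and $\theta(\tau_{k+1})\in\mathcal G_{k+1}$ has greedy response $x'$;
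- $\dagger$, if the first case fails and $T_\star\le e^{h_{k+2}}$;
- irregular otherwise.

**Lemma 9 (One stage).** *The outcome law is within $CH^2/k^2$ in total variation of $P_k(x,\cdot)$, with all states outside $\mathcal S$ merged into $\dagger$.*

*Proof.* First run the neutral process until $\rho=\tau_{k+1}\wedge\zeta_{k+1}$. Put $U=U_{k+1}$, $Y_i=x_i\theta_i$, and $Z_i=U-Y_i$. The stopped processes $Z_i$ and $Z_iZ_j$, for $i\ne j$, are bounded nonnegative martingales, and $Z_i(0)=3k^2+O(k)$.

*The neutral transition.* By Lemma 6, outside a negligible event, $\rho=\tau_{k+1}\le e^U$ and
$$Z_i(\rho)\in[0,k+1]\cup[2U-k-1,2U]\quad\text{for all }i.$$
Optional stopping for $Z_i$ shows that token $i$ ends reversed with probability $3/(2k)+O(k^{-2})$. Optional stopping for $Z_iZ_j$ shows that two given tokens both end reversed with probability $O(k^{-2})$. The law of $x(\theta(\rho))$ is therefore within $CH^2/k^2$ of $P_k(x,\cdot)$.

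*Before contact with $\mathcal C$.* Let $J=\{j:x^j\notin\mathcal S\}$. Let $\alpha$ be the first time that $Y_i+Y_j\le2k$ for distinct $i,j\in J$. Let $\beta$ be the first time that two coordinates satisfy $Y_i,Y_j\le2U/3$. The maximal inequality for $Z_iZ_j$ gives
$$\mathbb P(\beta\le\rho)\le CH^2/k^2.$$

Consider a time before $\alpha\wedge\beta$ and no later than $\rho$. A correct response differs from $x$ either in exactly two positions, both in $J$, or in at least three positions. For distinct $i,j\in J$ with $Y_j\le Y_i$,
$$\sigma(-Y_i)\sigma(-Y_j)\le4e^{-k}r_j.$$
Indeed, if $Y_j\ge0$, then $Y_i>k$ and $\sigma(-Y_j)\le2r_j$. If $Y_j<0$, then $e^{-Y_i}\le e^{-2k}e^{-|Y_j|}$. Any three positions include two with $Y>2U/3$, so they all differ from $x$ with probability at most $e^{-4U/3}\le4e^{-U/3}r_1$. Thus
$$p(\theta)\le CH^3e^{-k}\sum_ir_i<p_\star.\tag{10}$$
By (7), sampling a correct response before $\alpha\wedge\beta\wedge\rho$ is negligible. We may assume that the true and neutral processes agree through this time.

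Suppose $\rho<\alpha\wedge\beta$. Two final reversals would imply $\beta\le\rho$. A final reversal of $j\in J$ would imply $\alpha\le\rho$, because some $i\ne j$ has $(x^j)^i\in\mathcal C$, and then $i\in J$ and $Y_i+Y_j\le k+1$. The final response is therefore in $\mathcal S$. By (10), it is also the true outcome.

*At contact.* It remains to treat $E=\{\alpha\le\rho,\ \alpha<\beta\}$. At time $\alpha$, choose a witnessing pair with $Y_j\le Y_i$, and set
$$x'=x^j\notin\mathcal S,\qquad D=\sum_l(U-x'_l\theta_l(\alpha)).$$
We have $Z_j\ge U/2$ and $U+Y_j\le Z_i+2k$. Consequently,
$$D\mathbf 1_E\le\frac4U\sum_jZ_j\Big(k+\sum_{l\ne j}Z_l\Big),$$
with the right side evaluated at $\alpha\wedge\rho$. It is a stopped martingale, so
$$\mathbb E[D\mathbf 1_E]\le CH^2k.\tag{11}$$

In the neutral continuation, $\sum_l(U-x'_l\theta_l)$ is a nonnegative martingale until $\rho$. It ends at least $U$ if the final response differs from $x'$. By (11), this occurs on $E$ with probability at most $CH^2/k^2$.

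In the true continuation, apply Lemma 8 with $k+1$. By (11), its conclusion fails on $E$ with probability at most $CH^2/k^2$. When it holds, the greedy response stays outside $\mathcal S$ until activation, and $T_\star\le e^U+e^{U+3(k+1)}\le e^{h_{k+2}}$. Both processes then have outcome $\dagger$. ∎

## E The Exact Tail

Here $H$ is fixed. Exceptional stages cannot be discarded in an upper bound for the tail. We first show that the process recovers from every state.

**Lemma 10 (No trapping).** *For large $g$, start with $\|\theta\|_\infty\le g$. The expected number of exploratory groups until activation or $\|\theta\|_\infty>g$ is at most $\exp(C_H\log^2g)$.*

*Proof.* By the Markov property, it suffices to finish within $g^4$ exploratory groups with probability at least $\exp(-C_H\log^2g)$. Put $\ell=(H+4)\log g$.

*Case 1: some correct $y$ has $\pi_\theta(y)\ge e^{-3\ell}$.* Before activation, the most likely wrong response $y'$ has probability at least $(1-p_\star)2^{-H}$. With probability at least $c_He^{-3\ell}$, the next group contains one accepted $y$ and $K-1$ rejected copies of $y'$. This increases $y_i\theta_i$ by $\eta w_1$ wherever $y_i\ne y'_i$, and changes nothing else. In particular, Case 1 persists. Every changed coordinate had $-3\ell\le y_i\theta_i\le C_H$. Hence $C_H\ell$ consecutive steps of this kind force activation. Their probability is at least $\exp(-C_H\ell^2)$.

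*Case 2: Case 1 fails, and the smallest magnitude is $|\theta_i|<2\ell$.* The greedy response $x$ and its neighbor $x^i$ both have probability at least $e^{-3\ell}$, so both are wrong. With probability at least $c_H$, the next exploratory group contains $K-1$ accepted copies of $x$ and one rejected $x^i$. This raises only $|\theta_i|$, by $\eta w_{K-1}$. At most $C_H\ell$ such groups lead to Case 1 or Case 3.

*Case 3: Case 1 fails, and all magnitudes are at least $2\ell$.* The greedy response $x$ is wrong, so Lemma 7 applies. Each centered walker exits $[\ell,g]$ upward with probability at least $\ell/g$. Every walker has mean exit time at most $Cg^2$ jumps from any starting point, so it exits within $g^3$ jumps except with probability $e^{-cg}$. By independence, with probability at least $g^{-H}$, all walkers exit within $g^3$ jumps and all centered ones exit upward. The coupling error $KH^2g^3e^{-\ell}$ is at most half of this.

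On this event, the first exit either exceeds $g$ or takes some $Y_j$ with $x^j\in\mathcal C$ below $\ell$. In the latter case, $\pi_\theta(x^j)\ge2^{-H}e^{-\ell}$ and Case 1 applies. Multiplying the three lower bounds completes the proof. ∎

Take $g=U_k-B$. Before $\tau_k$, each group is exploratory with probability at least $e^{-h_k}/2$. Thus
$$\mathbb E[\tau_k\wedge\zeta_k\wedge T_\star]\le e^{h_k+C_H\log^2k}.$$
Markov's inequality and Lemma 6 give, for large $k$,
$$\mathbb P\big(\tau_k\wedge T_\star\le e^{h_k+k/2}<\zeta_k\big)\ge1-e^{-k/4}.\tag{12}$$

*Proof of Theorem 2.* Write $X_k=x(\theta(\tau_k))$ and $A_k=\{\tau_k<T_\star,\ \theta(\tau_k)\in\mathcal G_k\}$.

**Upper bound.** On each connected component of $\mathcal S$, choose a positive Perron eigenvector of its adjacency matrix. Let $f$ combine these vectors and vanish outside $\mathcal S$. Then $f>0$ and $Lf\le-\gamma f$ on $\mathcal S$. Define
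$$f_k=f+k^{-1}\mathbf 1_{\mathcal S^c},\qquad m_k=\mathbb E[f_k(X_k);A_k].$$

On $A_k$ with $X_k\in\mathcal S$, Lemma 9 bounds the conditional contribution to $m_{k+1}$ by $(1-3\gamma/k+C_H/k^2)f(X_k)$. Here the outcome $\dagger$ has probability $O(1/k)$ and carries weight at most $1/k$.

On $A_k$ with $X_k\notin\mathcal S$, Lemma 8 applies with $D\le Hk$. Since $U_k+4k<h_{k+1}$, the conditional probability of $\tau_{k+1}<T_\star$ is at most $C_H/k^2$. For large $k$, the contribution is at most $(1-3\gamma/k)f_k(X_k)$.

Finally, (12) gives $\mathbb P(\tau_k<T_\star,\ A_k^c)\le e^{-k/4}$. Therefore
$$m_{k+1}\le\Big(1-\frac{3\gamma}k+\frac{C_H}{k^2}\Big)m_k+C_He^{-k/4}.$$
Iteration yields $m_k\le C_Hk^{-3\gamma}$. The same three cases show that
$$\mathbb P(\tau_{k+1}<T_\star)\le C_Hm_k+e^{-k/4}.$$
Together with (12), this gives $\mathbb P(T_\star>e^{h_k+k/2})\le C_Hk^{-3\gamma}$. Monotonicity in $t$ proves the upper bound.

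**Lower bound.** Choose a component of $\mathcal S$ attaining $\Lambda(\mathcal S)$, and let $f_0$ be its Perron vector, extended by zero. Take $x$ in this component. If $|\mathcal C|=1$, then $\mathcal S$ is connected, and we take $x$ opposite to the correct response.

Both $x$ and $x^i$ are wrong. With positive probability, a group accepts $K-1$ copies of $x$ and rejects $x^i$, which raises only $x_i\theta_i$. For any sufficiently large fixed $k_1$, finitely many such groups place each $x_i\theta_i$ in $[h_{k_1},h_{k_1}+B)$. Along this path $\pi_\theta(x)$ increases, and in the single-response case $p$ decreases. Either hypothesis therefore keeps $p<p_\star$, so $\mathbb P(A_{k_1},X_{k_1}=x)>0$.

Set $m'_k=\mathbb E[f_0(X_k);A_k]$. Since $f_0$ is bounded below on its support, Lemma 9 gives
$$m'_{k+1}\ge(1-3\gamma/k-C_H/k^2)m'_k.$$
Thus $\mathbb P(\tau_k<T_\star)\ge c_Hk^{-3\gamma}$. By (8),
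$$\mathbb P(T_\star>e^{h_k-k})\ge c_Hk^{-3\gamma}-Ce^{-k},$$
which proves the lower bound. ∎

## F The Activation Law

*Proof of Theorem 3.* Let the correct response be all $+1$. Put $k_1=H^4$ and $t_1=\lceil e^{U_{k_1}}\rceil$.

**A neutral token is never reliably correct.** We first show that, uniformly in $n$ and in the reward sequence,
$$\mathbb E[\sigma(\theta_i(n))\mid\text{rewards}]\le1-c.\tag{13}$$
Condition on the rewards and delete homogeneous steps. Let $\xi_j$ be the coordinate after $j$ remaining steps. It is a martingale whose increments have conditional variance at least $ce^{-|\xi_j|}$. The proof of Lemma 6(1) applies conditionally and gives $\mathbb E\xi_j^2\le C\log^2j$ for $j\ge2$. Hence
$$\sum_{l<j}\mathbb Ee^{-|\xi_l|}\le C\log^2j.$$
By Jensen's inequality, once $j$ exceeds a constant, some $l<j$ has $\mathbb E|\xi_l|\ge\frac12\log j$. The same holds for $\mathbb E|\xi_j|$, since $|\xi|$ is a submartingale. As $|\mathbb E\xi_j|\le M$, the negative part of $\xi_j$ has mean at least $c\log j$ for large $j$. Cauchy–Schwarz gives $\mathbb P(\xi_j<0)\ge c$. For bounded $j$, use $|\xi_j|\le M+Bj$. This proves (13).

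**The initial period finds nothing.** We have $\partial_ip=r_i\prod_{j\ne i}\sigma(\theta_j)$. Conditional independence, (13), and Lemma 6 give, for the neutral process,
$$Q:=\sum_{n\le t_1}\sum_i\mathbb E\,\partial_ip(\theta(n))\le CH(1-c)^{H-1}\log^2t_1\longrightarrow0.$$
While $p<p_\star$,
$$\sum_i\partial_ip=p\sum_i\sigma(-\theta_i)\ge p(1-p_\star).$$
The probability of sampling the correct response in such a state by time $t_1$ is therefore at most $CQ$.

The neutral process could also cross $p_\star$ without sampling it. The inequality $\log(1+e^Bz)\le e^B\log(1+z)$ shows that $p\ge p_\star^{e^B}$ just before a crossing. A crossing also requires a $-1$ token in the group. Its conditional probability is thus at most $K\sum_i\sigma(-\theta_i)\le C\sum_i\partial_ip$, which again sums to $CQ$. Initially, $p\le\sigma(M)^H<p_\star$ for large $H$.

With Lemma 6(3), we conclude that with probability $1-o(1)$ the two processes agree through $\tau_{k_1}\le t_1<T_\star$, and $\theta(\tau_{k_1})\in\mathcal G_{k_1}$.

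**The greedy response becomes uniform.** In the neutral process, put $\rho=\tau_{k_1}\wedge\zeta_{k_1}$ and $U=U_{k_1}$. Given $\theta(\rho)$, draw independent signs with means $\theta_i(\rho)/U$. By the product-martingale property, they equal $x$ with probability $\prod_i(1+x_i\theta_i(0)/U)/2$. This law is within $HM/U$ of uniform. The signs differ from $x(\theta(\rho))$ with probability at most $Hk_1/U+o(1)$. The greedy response is therefore within $o(1)$ of uniform in total variation.

**Coupling all later stages.** Let $W$ be the walk with generator $L$, started from the uniform law, and let $\Theta$ be its exit time from $\mathcal S$. It starts in $\mathcal S$ with probability $1-(H+1)2^{-H}$. Set $u_k=\sum_{j=k_1}^{k-1}3/j$.

On $[u_k,u_{k+1}]$, the walk makes two or more jumps with probability at most $CH^2/k^2$. Its transition law is within $CH^2/k^2$ of $P_k$. These errors, and those of Lemma 9, sum to $O(H^2/k_1)=o(1)$.

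We can therefore couple the stage outcomes to $W(u_{k+1})$. With probability $1-o(1)$, they agree until the stage $k_\ast$ with $u_{k_\ast}<\Theta\le u_{k_\ast+1}$, whose outcome is $\dagger$. Summing (8) over $k\ge k_1$, and using the time limits in the definition of an outcome, gives
$$e^{h_{k_\ast}-k_\ast}\le T_\star\le e^{h_{k_\ast+3}}$$
with probability $1-o(1)$. On this event,
$$\log\log T_\star=3\log k_\ast+O(1)=\Theta+O(\log H).\tag{14}$$

**The exit time of the walk.** The distance of $W$ from the correct response is a birth–death chain with stationary law $\mu=\mathrm{Bin}(H,1/2)$ and downward rate $j/2$ at $j$. Its mean passage time from $j$ to $j-1$ is $2\mu([j,H])/(j\mu(j))$. Hence
$$\mathbb E\Theta=\sum_{j=2}^H\frac{2\mu([j,H])^2}{j\mu(j)}=(1+o(1))\frac{2^H}{\binom H2}.$$
The term $j=2$ gives the asymptotic. Terms with $3\le j\le H/2$ total $O(2^H/H^3)$, and the remaining terms total $O(H)$.

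Aldous & Brown (1992) prove the following estimate. For a finite, irreducible, reversible continuous-time chain started in stationarity, with spectral gap $\lambda$, the hitting time $\Theta$ of a nonempty proper subset satisfies
$$\sup_{u>0}\big|\mathbb P(\Theta>u)-e^{-u/\mathbb E\Theta}\big|\le\frac1{\lambda\,\mathbb E\Theta}.$$
The characters $\prod_{i\in A}x_i$ are eigenfunctions of $-L$ with eigenvalues $|A|$, so $\lambda=1$. Thus $\Theta/\mathbb E\Theta\Rightarrow\mathrm{Exp}(1)$, and (14) proves (5). ∎

## G Shared Features

*Proof of Theorem 5.* We bound the number of distinct responses generated by the neutral process.

Index by $e$ the at most $mV^2$ choices of a context $z$ and an unordered token pair $\{u,u'\}$. Let $d_e$ be their feature difference and $\ell_e(\theta)$ their logit difference. Define
$$\omega_e=\mathbb E_{\pi_\theta}[\text{number of visits to }z]\ \pi_\theta(u\mid z)\pi_\theta(u'\mid z),\qquad\omega=\sum_e\omega_e.$$
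The score is a sum of martingale differences over positions. The neutral update is therefore centered, with covariance $v\sum_e\omega_ed_ed_e^\top$, where $v$ is the constant of Lemma 6. With $Q=\sum_{n<t}\mathbb E\omega(\theta(n))$, this gives
$$\mathbb E\|\theta(t)-\theta(0)\|^2\le vG^2Q.$$

Each step changes $\ell_e$ by at most $2BHG^2$. Put $g=\log(tHV)$ and $g'=g+2BHG^2$. Let $\Phi$ be the convex $g'$-Lipschitz function equal to $s^2/2$ on $[-g',g']$. Convexity and $\|d_e\|\ge1$ imply
$$\mathbb E[\Delta\Phi(\ell_e)\mid\theta]\ge\tfrac v2\,\omega_e\mathbf 1\{|\ell_e|\le g\}.$$
Pairs with $|\ell_e|>g$ contribute at most $HVe^{-g}=1/t$ to $\omega$. Summing over pairs and steps yields
$$\tfrac v2(Q-1)\le mV^2g'G\,\mathbb E\|\theta(t)-\theta(0)\|\le mV^2g'G^2\sqrt{vQ}.$$
Consequently, $Q\le2+16m^2V^4G^4g'^2/v$.

Two independent responses differ with probability at most $2\omega$, by summing over the position of their first disagreement. List all sampled responses in order. A group of identical responses leaves $\theta$ unchanged. Hence the expected number of changes within a group, or from its last response to the next response, is at most $4K\omega$. The first $t$ groups therefore contain at most $1+4KQ$ distinct responses in expectation.

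The neutral process is independent of the randomly chosen correct response, and it agrees with the true process until that response appears. The correct response thus appears in the first $t$ groups with probability at most $\bar\varepsilon(1+4KQ)$. On $\{T_\star<t\}$, the group sampled at time $T_\star$ contains it with conditional probability at least $p_\star$. Dividing by $p_\star$ proves (6). ∎
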